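# A Spectral Decomposition Framework for Orthogonal Sparse PCA without Block Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Sparse Principal Component Analysis (SPCA) seeks mutually orthogonal directions of large variance, each using at most $p$ of $n$ variables. Cheng and Hu showed that thresholding the covariance matrix at level $\delta$ and solving its blocks to tolerance $\varepsilon$ loses at most $2p\delta+\varepsilon$ per component. For a general matrix, however, a small threshold leaves one large block, with $\binom np$ supports to search.

We prove a decomposition theorem that needs no block structure. For every covariance matrix, every $\eta\in(0,1]$ and every $r$, a deterministic algorithm lists $k^p(2/\eta)^{O(p+r)}$ supports for the $k$-th component, a number independent of $n$. The best of them loses at most $\eta\max\{v_k^*,\lambda_{r+1}\}$, where $v_k^*$ is the optimal variance and $\lambda_{r+1}$ is the $(r+1)$-th eigenvalue. Sparsity and orthogonality are exact. We also lower the threshold bound to the sharp value $(p-1)\delta+\varepsilon$, and give an approximation scheme for jointly optimal components on matrices of any rank.

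## 1 Introduction

Principal component analysis summarizes data by a few orthogonal directions. Sparse PCA makes these directions interpretable by limiting the number of variables in each. Even one sparse component is NP-hard to compute [11], or to approximate within a sufficiently small constant relative error [10]. Accurate algorithms therefore tend to exploit one of two kinds of structure.

The first is sparsity of the covariance matrix. Del Pia, Zhou and Zhu [2] threshold the matrix at level $\delta$ and search the resulting blocks, losing at most $p\delta$ for the first component. Cheng and Hu [1, Theorems 6.1 and 6.2] treat a whole sequence of orthogonal components, with loss $2p\delta+\varepsilon$ at each stage.

For one component, connected supports can replace blocks [3, 4]. Iakovidis and Pensia [3] use this to obtain fast algorithms on all inputs, with a relaxed sparsity constraint. Their connectivity argument also readily gives exact sparsity, with loss $\eta\lambda_1$ and $n(2p/\eta)^{O(p)}$ supports.

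The second kind of structure is low rank [5, 6, 7]. Del Pia and Zhou [8] recently gave an FPTAS for jointly optimal orthogonal components when the rank and the number of components are fixed. These algorithms are polynomial in $p$. Applied to the rank-$r$ truncation of a general matrix, however, their guarantees contain a loss of $\lambda_{r+1}$ per component, which higher solver accuracy does not reduce. Without a rank assumption, the relaxations of Cory-Wright and Pauphilet [9] give instance-specific bounds.

Neither kind of structure need be present. A market factor added to a chain of local correlations already defeats both guarantees (Example 5.5). We show that the threshold term can be removed, and that the term $\lambda_{r+1}$ can be multiplied by an arbitrarily small $\eta$, at a cost single-exponential in $p+r$.

Our **contributions** are the following.

1. **A sharp threshold theorem (Section 4).** The loss $2p\delta+\varepsilon$ of [1] improves to $(p-1)\delta+\varepsilon$ at every stage. The search is controlled by the degree of the threshold graph, however large its blocks are.

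2. **A decomposition theorem for all covariance matrices (Section 5).** Our main result, Theorem 5.4, achieves loss $\eta\max\{v_k^*,\lambda_{r+1}\}$ with $k^p(2/\eta)^{O(p+r)}$ supports. To our knowledge, it is new even for $k=1$ and $r=0$.

3. **Jointly optimal components (Section 6).** Cheng and Hu ask for exact or approximate methods for the joint objective. We show that block decomposition fails for it, and give an approximation scheme that is fixed-parameter tractable in $p$, $r$, $1/\eta$ and the number of components.

## 2 Notation

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semi-definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Fix $1\le p\le n$. A vector is *$p$-sparse* if $\|x\|_0\le p$.

The $j$-th entry of $x$ is $x[j]$. The *restriction* $x|_S\in\mathbb R^n$ agrees with $x$ on $S$ and is zero elsewhere. The *ranking* of $x$ lists $[n]$ by non-increasing $|x[j]|$. All ties are broken by a fixed rule.

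Running times count real arithmetic operations, with $O(m^3)$ charged for a symmetric eigendecomposition of order $m$. All implied constants are absolute.

## 3 Orthogonal Sparse Principal Components

We use the sequential model of [1]. Suppose that orthonormal $p$-sparse vectors $x_1,\dots,x_{k-1}$ have been chosen. A vector is *admissible* if it is $p$-sparse and orthogonal to all of them. The $k$-th SPCA subproblem has value
$$
v_k^*=\max\{x^\top Qx:\ x\text{ admissible},\ \|x\|=1\}.
$$
A sequence is *$\varepsilon$-optimal* if each $x_k$ is an admissible unit vector with $x_k^\top Qx_k\ge v_k^*-\varepsilon$.

For $|S|\le p$, let $\operatorname{val}(S)$ be the same maximum over vectors supported in $S$, or $-\infty$ if there are none. Computing it takes one Gram–Schmidt process and one eigenvalue problem of order at most $p$.

**Definition 3.1 (Cover).** A family $\mathcal F$ of sets of size at most $p$ is an *$\varepsilon$-cover* of the $k$-th subproblem if $\max_{S\in\mathcal F}\operatorname{val}(S)\ge v_k^*-\varepsilon$.

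**Remark 3.2.** We state our theorems for feasible subproblems. If a subproblem is infeasible, every set has value $-\infty$, so the algorithms detect this and stop.

## 4 A Sharp Threshold Decomposition

For $\delta>0$, let $G_\delta$ be the graph on $[n]$ that joins $i\ne j$ when $|Q_{ij}|\ge\delta$. Let $\Delta$ be its maximum degree. Its connected components are the *blocks* of [1].

Orthogonality can couple coordinates that are far apart in $G_\delta$, so we enlarge the neighborhoods. For $T\subseteq[n]$, fix $I(T)\subseteq[k-1]$ such that the vectors $x_i|_T$, $i\in I(T)$, form a basis of $\operatorname{span}\{x_i|_T:i<k\}$. Let $N(T)$ consist of the neighbors of $T$ in $G_\delta$ and the supports of the $x_i$ with $i\in I(T)$.

Let $\mathcal G$ be the smallest family that contains all singletons and contains $T\cup\{j\}$ whenever $T\in\mathcal G$, $|T|<p$ and $j\in N(T)$.

**Theorem 4.1 (Threshold decomposition).**

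(a) The family $\mathcal G$ is a $(p-1)\delta$-cover, and $|\mathcal G|\le n\,p!\,(\Delta+p)^{p-1}$.

(b) Suppose that each component is chosen inside a block, with variance under $Q$ within $\varepsilon$ of the best such choice. Then the sequence is $((p-1)\delta+\varepsilon)$-optimal. The coefficient $p-1$ cannot be lowered.

*Proof.* (a) Since $|N(T)|\le|T|(\Delta+p)$, at most $n(t-1)!(\Delta+p)^{t-1}$ members have size $t$. Summing over $t\le p$ gives the count.

Let $x$ be an optimal unit vector, and let $T$ be maximal among the members of $\mathcal G$ contained in $\operatorname{supp}x$. If $T\ne\operatorname{supp}x$, then $|T|<p$, so $N(T)$ misses $\operatorname{supp}x\setminus T$. Hence no edge joins $T$ to the rest of the support, and
$$
x_i^\top(x|_T)=x_i^\top x=0\qquad(i\in I(T)).
$$
By the choice of $I(T)$, the vector $x|_T$ is orthogonal to all earlier components. So is $x-x|_T$.

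Repeating the argument on $x-x|_T$, we write $x=\sum_\ell z_\ell$. The $z_\ell$ are admissible, and their supports are disjoint, pairwise non-adjacent members of $\mathcal G$. Therefore
$$
x^\top Qx-\sum_\ell z_\ell^\top Qz_\ell\le\delta(\|x\|_1^2-1)\le(p-1)\delta .
$$
Since $\sum_\ell\|z_\ell\|^2=1$, some $z_\ell$ has Rayleigh quotient at least $v_k^*-(p-1)\delta$.

(b) If $i\in I(T)$, then $\operatorname{supp}x_i$ meets $T$. Thus, when all earlier components lie in blocks, so does every member of $\mathcal G$, and (a) applies.

For sharpness, take $Q=\delta'\mathbf 1\mathbf 1^\top$ with $\delta'\uparrow\delta$. The blocks are singletons of value $\delta'$, whereas $v_1^*=p\delta'$. ∎

Part (b) applies to Algorithm 3 of [1] once its block solvers receive the original entries of $Q$, as is done in [2]. The blocks themselves are unchanged.

Every row of $Q$ has norm at most $\lambda_1$, so $\Delta\le\lambda_1^2/\delta^2$. With $\delta=\eta\lambda_1/p$, part (a) gives an $\eta\lambda_1$-cover of size $n(2p/\eta)^{O(p)}$ for every $k$. The next section improves both this loss and the dependence on $p$.

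## 5 General SPCA via Spectral Decomposition

Fix $\gamma\le1/42$ with $1/\gamma$ an integer, and put
$$
R=p/\gamma^2,\qquad M=1/\gamma^2,\qquad
\mathcal Y=\{y\in\mathbb Z^n:\ \|y\|_0\le p,\ \|y\|^2\le R\}.
$$

### 5.1 Cohesive Vectors

Let $E$ be symmetric with $\|E\|\le1$. We replace connectivity, which tests one entry at a time, by a condition on the total interaction across each cut.

**Definition 5.1 (Cohesive vector).** A nonzero $w\in\mathcal Y$ is *cohesive* if
$$
b^\top Eu\ge\frac{\gamma}{R}\|b\|^2\|u\|^2
$$
whenever $w=b+u$ and $b,u$ have disjoint supports.

The following lemma is an analogue of expander decomposition [12].

**Lemma 5.2.** Every nonzero $u\in\mathcal Y$ is a sum of cohesive vectors $w_i$ with disjoint supports such that $\sum_{i\ne j}w_i^\top Ew_j\le\gamma\|u\|^2$.

*Proof.* Among all partitions of $u$ into nonzero restrictions, choose one that minimizes
$$
\Psi=\sum_{i<j}\Big(w_i^\top Ew_j-\frac\gamma R\|w_i\|^2\|w_j\|^2\Big).
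$$
Splitting a non-cohesive part along a violating cut would lower $\Psi$, so every part is cohesive. The trivial partition shows that $\Psi\le0$. Hence $\sum_{i\ne j}w_i^\top Ew_j\le\gamma\|u\|^4/R\le\gamma\|u\|^2$. ∎

Cohesive vectors are few, even when $E$ is dense.

**Theorem 5.3 (Listing cohesive vectors).** In $\gamma^{-O(p)}n^2\log n$ operations, one can compute a list $\mathcal L\subseteq\mathcal Y$ of size $n\gamma^{-O(p)}$ that contains every restriction of every cohesive vector.

*Proof.* See Appendix A.2. ∎

The proof describes each cohesive vector by a short record of an adaptive search, in the spirit of Kleitman and Winston [13].

### 5.2 The Search Algorithm

A *code* is a finite sequence of integers $t_1,t_2,\dots$, and its *cost* is $\prod_i(|t_i|+3)$. A sublist of an ordered list is coded by its length, followed by the gaps between its successive positions, starting from position $0$.

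Let $Z_0=\bigcup_{i<k}\operatorname{supp}x_i$. Algorithm 1 turns a code into a support, using two kinds of steps. A *growth* step finds coordinates that interact strongly with the known part $b$ of the solution. A *probe* step finds $M$ disjoint substitutes for a piece that interacts weakly with the rest.

> **Algorithm 1: Decoding a support**
>
> **Require:** $E$, $\mathcal L$, a function $f$, a set $S_0\subseteq Z_0$, a code.
>
> 1. Read the entries on $S_0$ of an integer vector $b$ that is zero elsewhere. Set $Z\gets Z_0$ and $a\gets0$.
> 2. Read the number of steps. For each step, read its type, perform (i) or (ii), and then perform (iii).
>    - (i) **Growth.** Read $\ell$. Let $P$ list the first $\ell$ indices in the ranking of $Eb$.
>    - (ii) **Probe.** Read $t$ and $\rho$. For $j=1,\dots,M$, let $w^j$ maximize $f$ over those $z\in\mathcal L$ with $\|z\|_0\le t$ and $\|z\|^2\le\rho$ that vanish on $Z$ and on the supports of $w^1,\dots,w^{j-1}$. Let $P$ list $\bigcup_j\operatorname{supp}w^j$ in increasing order. Read $j\in\{0,\dots,M\}$, and if $j>0$ set $a\gets a+w^j$.
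>    - (iii) Read a sublist of $P$ and integer values for it. Write these values into $b$, and set $Z\gets Z\cup P$.
> 3. **Return** $S_0\cup\operatorname{supp}b\cup\operatorname{supp}a$.

Algorithm 2 runs this decoder on all codes of small cost. It handles the top $r$ eigenvectors by a grid, following the net approach of [6, 8]. When $r=0$, the terms involving $V$ and $c$ are omitted.

> **Algorithm 2: Spectral decomposition for the $k$-th subproblem**
>
> **Require:** $Q$, $p$, $r$, $\eta$, and $x_1,\dots,x_{k-1}$.
>
> 1. Set $\gamma=1/\lceil42/\eta\rceil$. Let $\mathcal F$ consist of all subsets of $Z_0$ of size at most $p$. If $Z_0\ne[n]$, add a singleton $\{j\}$ that maximizes $Q_{jj}$ over $j\notin Z_0$.
> 2. Set $\mu=\max_{S\in\mathcal F}\operatorname{val}(S)$. If $\mu\le0$, return $\mathcal F$.
> 3. For each $\sigma\in\{\max(i\mu,\lambda_{r+1}):i\in[p]\}$:
>    - Write $Q/\sigma=VV^\top+E$, where $V\in\mathbb R^{n\times r}$ and $VV^\top$ is the spectral truncation to the top $r$ eigenvalues. Compute $\mathcal L$ for $E$.
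>    - For each $c\in\sqrt{p/r}\,\mathbb Z^r$ with $\|c\|^2\le R$, set $f(z)=z^\top Ez+2c^\top V^\top z$. Run Algorithm 1 for every $S_0\subseteq Z_0$ with $|S_0|\le p$ and every code of cost at most $\gamma^{-63p}$, ignoring malformed codes. Add all outputs of size at most $p$ to $\mathcal F$.
> 4. **Return** $\mathcal F$.

### 5.3 The Decomposition Theorem

**Theorem 5.4 (Decomposition for general SPCA).** Let $Q$ be any positive semi-definite matrix, let $0\le r\le n$, and let $\eta\in(0,1]$. Algorithm 2 returns a family $\mathcal F$ of at most $k^p(2/\eta)^{O(p+r)}$ sets, each of size at most $p$, such that
$$
\max_{S\in\mathcal F}\operatorname{val}(S)\ \ge\ v_k^*-\eta\max\{v_k^*,\lambda_{r+1}\}.
$$
Computing $\mathcal F$ and an admissible unit vector attaining this maximum takes $O(n^3)+k^p(2/\eta)^{O(p+r)}n^2\log n$ operations.

*Proof.* See Appendix A.3. ∎

**Complexity and certification.** For fixed $k$ and $\eta$, the running time is polynomial whenever $p+r=O(\log n)$. If $\lambda_{r+1}\le\kappa v_k^*$ with $\kappa\ge1$, then accuracy $\eta/\kappa$ gives a $(1-\eta)$-approximation from $k^p(2\kappa/\eta)^{O(p+r)}$ supports. The eigenvalues beyond the first $r$ may thus exceed the optimum by any constant factor. The truncation guarantee, in comparison, needs them to be below $\eta v_k^*$.

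For $\eta<1$, the returned variance $\hat v$ certifies the upper bound
$$
v_k^*\le\max\{\hat v/(1-\eta),\ \hat v+\eta\lambda_{r+1}\}.
$$
Searching $\mathcal F\cup\mathcal G$ achieves the smaller of the losses in Theorems 4.1(a) and 5.4.

**Example 5.5.** Let $p\ge2$, let $A$ be the adjacency matrix of the $n$-cycle, and let
$$
Q=I+\tfrac12A+\tfrac1p\mathbf 1\mathbf 1^\top .
$$
Then $\lambda_1=2+n/p$ and $\lambda_2\le2\le v_1^*\le3$.

- If $\delta\le1/p$, the threshold graph is complete. If $\delta>1/p$, the bound $2p\delta$ exceeds $2$.
- The truncation bound satisfies $\lambda_{r+1}\ge1$ for all $r\le2\lfloor n/4\rfloor$.
- Theorem 5.4 with $r=1$ gives relative error $\eta$ from $(2/\eta)^{O(p)}$ supports.

## 6 Decomposition for Jointly Optimal SPCA

Optimal choices at each stage need not maximize the total variance [1, Section 8]. For $K\le n$, put $\Phi(X)=\operatorname{tr}(X^\top QX)$, and let $J^*$ be its maximum over $n\times K$ matrices with orthonormal $p$-sparse columns. The block decomposition of [1, Theorem 5.1] does not extend to this objective.

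**Proposition 6.1.** For $n=6$, $p=4$ and $K=2$, there is a block-diagonal covariance matrix for which every jointly optimal solution has a component meeting two blocks.

*Proof.* Let $g=(1,1,2,1,1,0)^\top/\sqrt8$ and $h=(1,1,0,-1,-1,0)^\top/2$. The matrix $Q=2gg^\top+hh^\top+e_6e_6^\top$ has blocks $[5]$ and $\{6\}$, and nonzero eigenvalues $2,1,1$. The orthonormal pair
$$
\tfrac12(1,1,1,0,0,1)^\top,\qquad \tfrac12(0,0,1,1,1,-1)^\top
$$
attains the upper bound $\lambda_1+\lambda_2=3$. Hence every optimal pair spans a plane that contains $g$ and lies in $\operatorname{span}\{g,h,e_6\}$.

Suppose that each vector of an optimal pair lies in one block. If one is $\pm e_6$, the other is $\pm g$, which is not $4$-sparse. Otherwise both lie in $\operatorname{span}\{g,h\}$. The $4$-sparse vectors of that plane are the multiples of
$$
(1,1,1,0,0,0),\qquad(0,0,1,1,1,0),\qquad(1,1,0,-1,-1,0),
$$
and no two of these are orthogonal. ∎

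A decomposition into small overlapping blocks does exist. It rests on permuting rows, which preserves sparsity and orthogonality exactly.

**Theorem 6.2 (Joint decomposition).** Let $0\le r\le n$, $\eta\in(0,1]$ and $s=\min(n,Kp)$. There is $N=(2Kp/\eta)^{O(K(p+r))}$ such that, in $O(n^3+Nn^2)$ operations, one can compute a family $\mathcal B$ of at most $N$ sets of size $s$ with the following property.

For every $X\in\mathbb R^{n\times K}$ with $p$-sparse columns of norm at most $1$, there is a permutation matrix $\Pi$ such that the nonzero rows of $\Pi X$ lie in one member of $\mathcal B$ and
$$
\Phi(\Pi X)\ge\Phi(X)-\eta\max\{v_1^*,\lambda_{r+1}\}.
$$

*Proof.* See Appendix A.4. ∎

**Corollary 6.3.** Within the same bound on operations, one can compute $K$ exactly orthonormal $p$-sparse vectors with total variance at least $J^*-\eta\max\{v_1^*,\lambda_{r+1}\}$. Moreover, $v_1^*\le J^*$.

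*Proof.* By Theorem 6.2, it suffices to solve the joint problem on each member of $\mathcal B$. A member has $\binom sp^K\le(eK)^{Kp}$ support patterns. Each pattern gives a problem with $Kp$ variables and at most $K^2$ quadratic equations.

We use the following standard result [15, Section 14.2]. For a compact set defined by $\ell$ quadratic equations in $m$ variables, $(2\ell)^{O(m)}$ arithmetic operations suffice to decide emptiness and to find a maximizer of a quadratic polynomial, in exact algebraic form. This gives the running time.

Finally, an optimal first component extends to an orthonormal basis of $p$-sparse vectors: complete it within its support and add coordinate vectors. Since $Q\succeq0$, we get $J^*\ge v_1^*$. ∎

Scaling the $k$-th column by $\sqrt{\omega_k}$ gives the same additive guarantee for $\sum_k\omega_kx_k^\top Qx_k$, for any weights $\omega_k\in[0,1]$.

## 7 Discussion and Future Work

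**Dependence on the sparsity.** The NP-hard instances of [10] satisfy $\lambda_1=O(v_1^*)$. Unless $\mathrm P=\mathrm{NP}$, the guarantee of Theorem 5.4 therefore cannot be achieved in time polynomial in $n$ and $p$, even for $k=1$, $r=0$ and a small fixed $\eta$. We do not claim that the exponent $O(p\log(2/\eta))$ is optimal.

**Joint optimality and practice.** It would be interesting to remove $p$ from the base of the bound in Theorem 6.2. Our results are worst-case bounds with large, unoptimized constants, and we report no experiments. Growth and probe steps may be more useful in practice as branching rules than through full enumeration.

## Appendix A. Proofs of the Decomposition Theorems

### A.1 Two Elementary Lemmas

**Lemma A.1.**

(a) At most $5\Lambda^2$ codes have cost at most $\Lambda$.

(b) A code with at most $p$ entries whose absolute values sum to at most $Ap$ has cost at most $(e(A+3))^p$.

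*Proof.* We have $\sum_{t\in\mathbb Z}(|t|+3)^{-2}\le7/9$. The sum of $\text{cost}^{-2}$ over all codes is therefore at most $\sum_{\ell\ge0}(7/9)^\ell<5$, which proves (a).

For (b), let the code have $m$ entries, $1\le m\le p$. By the AM–GM inequality its cost is at most $((A+3)p/m)^m$, and $(p/m)^m\le e^p$. ∎

Cost increases when a code is extended, so the codes in (a) can be listed by depth-first search.

**Lemma A.2.** Let $h\ne0$ and $\alpha>0$, and suppose that $\|h|_U\|^2\ge\alpha\|h\|^2$. Then, for some $\ell\ge1$, at least $\alpha\ell$ of the first $\ell$ indices in the ranking of $h$ belong to $U$.

*Proof.* Let $\theta_1\ge\dots\ge\theta_n$ be the squared entries of $h$, and put $\theta_{n+1}=0$. Let $n_\ell$ count the members of $U$ among the first $\ell$ indices. Summation by parts gives
$$
0\le\|h|_U\|^2-\alpha\|h\|^2=\sum_{\ell=1}^n(\theta_\ell-\theta_{\ell+1})(n_\ell-\alpha\ell).
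$$
The weights $\theta_\ell-\theta_{\ell+1}$ are nonnegative and not all zero, so $n_\ell\ge\alpha\ell$ for some $\ell$. ∎

### A.2 Proof of Theorem 5.3

Let $w$ be cohesive, with $s\le p$ nonzero entries. We reveal its entries in batches, starting with one arbitrary entry of its support, the *root*.

**One batch.** Suppose that the revealed restriction $b$ has $t$ nonzero entries, where $1\le t<s$. Put $u=w-b$ and $U=\operatorname{supp}u$. Integrality gives $\|b\|^2\ge t$ and $\|u\|^2\ge s-t$. Cohesiveness gives $Eb\ne0$. Together with Cauchy–Schwarz and $\|Eb\|\le\|b\|$, it also gives
$$
\|(Eb)|_U\|^2\ge\frac{(b^\top Eu)^2}{\|u\|^2}
\ge\frac{\gamma^2\|b\|^4\|u\|^2}{R^2}\ge\alpha\|Eb\|^2,
\qquad \alpha=\frac{\gamma^6t(s-t)}{p^2}.
$$

By Lemma A.2, a prefix of some length $\ell$ in the ranking of $Eb$ contains $m\ge\alpha\ell$ members of $U$. Reveal the first $m'=\min(m,t)$ of them. Record them as a sublist of the ranking, together with their values.

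Since $m/m'\le p/t$, the mean gap in this batch is at most
$$
\frac\ell{m'}\le\frac p{t\alpha}=\frac{p^3}{\gamma^6t^2(s-t)}.
$$
By AM–GM, the product of the gaps is at most the $m'$-th power of this bound.

**Total cost.** If the $i$-th revealed entry belongs to this batch, then $t<i\le2t$. Hence $t\ge i/2$ and $s-t\ge s-i+1$. The product of all gaps in all batches is therefore at most
$$
\prod_{i=1}^s\frac{4p^3}{\gamma^6i^2(s-i+1)}
=(4\gamma^{-6})^s\Big(\frac{p^s}{s!}\Big)^3\le(4e^3\gamma^{-6})^p .
$$
Gaps are positive, so their cost exceeds their product by a factor of at most $4^p$.

The batch lengths sum to at most $p$, and $\|w\|_1\le\sqrt{pR}=p/\gamma$. By Lemma A.1(b), the lengths cost at most $(4e)^p$ and the values at most $(4e/\gamma)^p$. The whole code thus costs at most $(256e^5\gamma^{-7})^p\le\gamma^{-10p}$, since $256e^5<42^3$.

**Enumeration.** The root and the code determine $w$, because each ranking depends only on entries already revealed. Decode all codes of cost at most $\gamma^{-10p}$ from all $n$ roots, allowing at most $p$ batches. Keep the outputs that lie in $\mathcal Y$, together with all their restrictions. This gives at most $5\cdot2^pn\gamma^{-20p}$ vectors. Each decoding needs at most $p$ sparse matrix–vector products and $p$ sorts, which gives the running time. ∎

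### A.3 Proof of Theorem 5.4

We construct a good admissible vector from an optimal one, and then show that a code of small cost finds its support.

**Normalization.** A $p$-sparse vector $z$ is admissible exactly when $z|_{Z_0}$ is. Every admissible $z$ is therefore a sum of at most $p$ nonzero admissible vectors with disjoint supports: its restriction to $Z_0$ and its individual entries outside $Z_0$. Each has Rayleigh quotient at most $\mu$. The triangle inequality for $z\mapsto\sqrt{z^\top Qz}$ and Cauchy–Schwarz give
$$
\mu\le v_k^*\le p\mu .
$$
If $\mu=0$, we are done. Otherwise, the choice $i=\lceil v_k^*/\mu\rceil$ gives
$$
\max\{v_k^*,\lambda_{r+1}\}\le\sigma\le2\max\{v_k^*,\lambda_{r+1}\}.
$$
Replace $Q$ by $Q/\sigma$, and call the rescaled optimum $v$. Now $v\le1$, $0\preceq E\preceq I$, and
$$
\|V^\top z\|^2\le z^\top Qz\le\|z\|^2\qquad\text{for all admissible }z. \tag{1}
$$
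Since $42\gamma\le\eta$, it suffices to find a set of value at least $v-21\gamma$. We may assume $v>21\gamma$, as otherwise the initial family suffices.

**Rounding.** Let $x$ be optimal, scaled so that $\|x\|^2=R$. Round its entries toward zero to obtain $y\in\mathcal Y$. To retain orthogonality, restore the entries on $Z_0$:
$$
d=(x-y)|_{Z_0},\qquad\hat y=y+d .
$$
Both $\hat y$ and $x-\hat y$ are admissible, and $\|\hat y\|^2\le R$. The norms of $d$ and $x-\hat y$ are at most $\sqrt p=\gamma\sqrt R$. By (1) and Cauchy–Schwarz for $Q$,
$$
\hat y^\top Q\hat y\ge x^\top Qx-2x^\top Q(x-\hat y)\ge(v-2\gamma)R. \tag{2}
$$

Round $V^\top\hat y$ toward zero to a point $c$ of the grid. Then $\|c\|^2\le R$ and $\|V^\top\hat y-c\|^2\le\gamma^2R$. The corresponding function $f$ satisfies, for all $z$ and $\xi$,
$$
z^\top Qz=f(z)-\|c\|^2+\|V^\top z-c\|^2, \tag{3}
$$
$$
f(z-\xi)\ge f(z)-2\|z\|\|\xi\|-2c^\top V^\top\xi . \tag{4}
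$$
By (1), we also have
$$
|c^\top V^\top\xi|\le\sqrt R\,\|\xi\|\qquad\text{for admissible }\xi. \tag{5}
$$

**The revealing process.** We maintain a partition of $y$ into restrictions: a known part $b$, a hidden part $u$, and some *retired* pieces. We also maintain a set $Z\supseteq Z_0$ on which $u$ vanishes. Initially $Z=Z_0$, $b=y|_{Z_0}$ and $u=y-b$. To *reveal* a set $P$ means to move $u|_P$ from $u$ to $b$ and to add $P$ to $Z$.

While $\|u\|^2>\gamma^2R$, perform one of the following steps.

*Growth, if $b^\top Eu>\gamma\|u\|^2$.* With $U=\operatorname{supp}u$,
$$
\|(Eb)|_U\|^2>\gamma^2\|u\|^2>\gamma^4R\ge\gamma^4\|Eb\|^2 .
$$
Lemma A.2 gives a nonempty prefix $P$ of the ranking of $Eb$ with $|P\cap U|\ge\gamma^4|P|$. Reveal $P$.

*Probe, otherwise.* Summed over the parts $w$ of $u$ given by Lemma 5.2, the quantities $w^\top E(b+u-w)$ total at most $2\gamma\|u\|^2$. So some cohesive restriction $w$ of $u$ satisfies
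$$
w^\top E(b+u-w)\le2\gamma\|w\|^2. \tag{6}
$$
Compute the substitutes $w^1,\dots,w^M$ and the list $P$ as in Algorithm 1, with $t=\|w\|_0$ and $\rho=\|w\|^2$. They exist because $0\in\mathcal L$. If $\|w|_P\|\le\gamma\|w\|$, retire $w$ by setting $u\gets u-w$. In either case, then reveal $P$.

Every step shrinks the support of $u$, so there are at most $p$ steps. Growth steps have total $|P|$ at most $p\gamma^{-4}$. A probe lowers $\|u\|^2$ by at least $\gamma^2\rho$, whether or not $w$ is retired, and it has $|P|\le Mt\le M\rho$. Consequently,
$$
\sum_{\text{probes}}\rho\le p\gamma^{-4},\qquad\sum_{\text{steps}}|P|\le2p\gamma^{-6}. \tag{7}
$$

**The loss from retiring pieces.** From now on, $b$ and $u$ denote their final values, and $w_1,\dots,w_m$ are the retired pieces. Revealing leaves $b+u$ unchanged. By (6), retiring $w_i$ lowers $f(b+u)$ by at most $f(w_i)+4\gamma\|w_i\|^2$. Hence
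$$
f(y)\le f(b+u)+\sum_if(w_i)+4\gamma R\le f(b)+\sum_if(w_i)+8\gamma R .
$$
The second inequality uses (4) and (5) with $\xi=u$, which is admissible and has norm at most $\gamma\sqrt R$.

Since $f(\hat y)-f(b+d)=f(y)-f(b)+2d^\top E(y-b)$, it follows that
$$
f(\hat y)\le f(b+d)+\sum_if(w_i)+10\gamma R. \tag{8}
$$

**The quality of the substitutes.** Let $w_i^1,\dots,w_i^M$ be the substitutes computed when $w_i$ was retired. Let $\xi_i^j$ be the restriction of $w_i$ to the supports of $w_i^1,\dots,w_i^{j-1}$. The retirement rule gives $\|\xi_i^j\|\le\gamma\|w_i\|$.

The vector $w_i-\xi_i^j$ belongs to $\mathcal L$ and was eligible when $w_i^j$ was chosen. By (4),
$$
f(w_i^j)\ge f(w_i)-2\gamma\|w_i\|^2-2c^\top V^\top\xi_i^j .
$$
For any $j_1,\dots,j_m\in[M]$, the vector $\sum_i\xi_i^{j_i}$ is a restriction of $y$ that vanishes on $Z_0$. It is therefore admissible, and its norm is at most $\gamma\sqrt R$. By (5),
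$$
\sum_if(w_i^{j_i})\ge\sum_if(w_i)-4\gamma R. \tag{9}
$$

**Combining the substitutes.** Choose the $j_i$ independently and uniformly from $[M]$, and put
$$
a=\sum_iw_i^{j_i},\qquad z=b+d+a .
$$
All substitutes vanish on $Z_0$. They have pairwise disjoint supports, since each $P$ is added to $Z$. The vectors $b+d,w_1,\dots,w_m$ are restrictions of $\hat y$ with disjoint supports. Therefore
$$
z|_{Z_0}=x|_{Z_0},\qquad\|b+d\|_0+\|a\|_0\le p,\qquad\|b+d\|^2+\|a\|^2\le R. \tag{10}
$$
In particular, $z$ is admissible for every outcome.

Put $\bar w_i=\mathbb E\,w_i^{j_i}$ and $\bar a=\sum_i\bar w_i$. Disjointness gives
$$
\|\bar a\|^2=\sum_i\|\bar w_i\|^2\le R/M=\gamma^2R .
$$
With (10), this yields $\mathbb E\|z\|^2\le(1+2\gamma)R$. By independence, (8) and (9),
$$
\begin{aligned}
\mathbb Ef(z)&=f(b+d)+\sum_i\mathbb Ef(w_i^{j_i})+2(b+d)^\top E\bar a
+\bar a^\top E\bar a-\sum_i\bar w_i^\top E\bar w_i\\
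&\ge f(\hat y)-14\gamma R-2\gamma R-\gamma^2R .
\end{aligned}
$$
Apply (3) to $z$ and to $\hat y$, and then use (2):
$$
\mathbb E\,z^\top Qz\ge(v-18\gamma-2\gamma^2)R\ge(v-19\gamma)R .
$$
Since $0<v-21\gamma<1$,
$$
\mathbb E\big[z^\top Qz-(v-21\gamma)\|z\|^2\big]\ge2\gamma\big(1-(v-21\gamma)\big)R>0 .
$$
Some outcome $z$ is therefore nonzero and has Rayleigh quotient greater than $v-21\gamma$. Fix such an outcome.

**The code.** Let $S_0=\operatorname{supp}x\cap Z_0$. Record the process in the format read by Algorithm 1. Use $j=j_i$ for the probe that retires $w_i$, and $j=0$ for probes that retire nothing.

By induction on the steps, the decoder reproduces $b$, $Z$, $P$ and all substitutes. It never needs $u$. Its output is $\operatorname{supp}(b+d)\cup\operatorname{supp}a$, which contains $\operatorname{supp}z$ and has size at most $p$ by (10).

The code has nine kinds of entries: values of $b$, the number of steps, step types (0 or 1), the parameters $\ell$, $t$, $\rho$ and $j$, sublist lengths, and gaps. Each kind occurs at most $p$ times. By (7) and $\|y\|_1\le p/\gamma$, the absolute values of each kind sum to at most $2p\gamma^{-6}$.

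By Lemma A.1(b), each kind costs at most $\gamma^{-7p}$. The whole code costs at most $\gamma^{-63p}$, so Algorithm 2 tries it. This proves the guarantee.

**Counting.** The algorithm ranges over:

- at most $p$ values of $\sigma$;
- at most $\sum_{i\le p}\binom{kp}i\le(ek)^p$ sets $S_0$;
- at most $5\gamma^{-126p}$ codes;
- at most $2^r\binom{r/\gamma+r}r\le(4e/\gamma)^r$ grid points $c$, since their integer coordinates have $\ell_1$-norm at most $r/\gamma$.

Hence $|\mathcal F|\le k^p(2/\eta)^{O(p+r)}$. A code within the budget has length $O(p\log(1/\gamma))$, and each decoding step takes one ranking or $M$ scans of $\mathcal L$. Adding one eigendecomposition of $Q$, at most $p$ applications of Theorem 5.3, and the evaluation of $\operatorname{val}$ on $\mathcal F$ gives the running time. ∎

### A.4 Proof of Theorem 6.2

We reduce to a fixed-cardinality problem on a graph of bounded degree, a setting familiar in parameterized algorithms [14], and solve it by a greedy exchange.

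**Reduction to bounded degree.** The case $Q=0$ is trivial. Otherwise, normalize as in Appendix A.3 with $k=1$, trying all $p$ values of $\sigma$. Then (1) holds for every $p$-sparse vector. In this proof, let $\gamma=1/\lceil14K/\eta\rceil$. It suffices to lose at most $7K\gamma$ after normalization.

Round the entries of $X$ toward zero to multiples of $\gamma/\sqrt p$, obtaining $Y$. For corresponding columns $x$ and $y$, the vectors $x-y$ and $x+y$ are $p$-sparse, with norms at most $\gamma$ and $2$. This remains true after permuting rows. By (1) and Cauchy–Schwarz for $Q$,
$$
|\Phi(\Pi X)-\Phi(\Pi Y)|\le2K\gamma\qquad\text{for every }\Pi. \tag{11}
$$

Round the entries of $V^\top Y$ toward zero to multiples of $\gamma/\sqrt r$, obtaining $\Gamma$. As before, there are at most $(4e/\gamma)^{Kr}$ possibilities for $\Gamma$, and $\|V^\top Y-\Gamma\|_F^2\le K\gamma^2$.

Obtain $E'$ from $E$ by deleting the off-diagonal entries of absolute value less than $\gamma/p$. Rows of $E$ have norm at most $1$, so the graph $G$ of $E'$ has maximum degree at most $D=p^2/\gamma^2$. For $p$-sparse $z$, we have $|z^\top(E-E')z|\le\gamma\|z\|^2$. Define
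$$
F(W)=\operatorname{tr}(W^\top E'W)+2\operatorname{tr}(\Gamma^\top V^\top W).
$$
Applying identity (3) to each column gives
$$
\Phi(\Pi Y)\ge F(\Pi Y)-\|\Gamma\|_F^2-K\gamma,\qquad
\Phi(Y)\le F(Y)-\|\Gamma\|_F^2+2K\gamma .
$$
Together with (11), this shows that
$$
F(\Pi Y)\ge F(Y)\quad\Longrightarrow\quad\Phi(\Pi X)\ge\Phi(X)-7K\gamma. \tag{12}
$$

**Exchange.** Here the *support* of a matrix is its set of nonzero rows. Write $Y=W_1+\dots+W_m$ according to the connected components that its support induces in $G$. The function $F$ is additive on matrices with disjoint, non-adjacent supports. A *placement* of $W_i$ is a row permutation of $W_i$ whose support is connected in $G$.

For each $i$ separately, choose placements greedily. Each one maximizes $F$ among the placements whose supports avoid those already chosen for this $i$. Stop after $q=s(D+1)+1$ placements, or when none remains. Let $T_i$ be the union of their supports, so that $|T_i|\le qs$.

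Now process $i=1,\dots,m$. If the support of $W_i$ meets $T_i$, keep $W_i$. Otherwise, $W_i$ was eligible at every greedy step, so $q$ placements were chosen, each of value at least $F(W_i)$. The other current pieces and their neighbors occupy at most $s(D+1)<q$ vertices. One of the $q$ placements avoids all of these vertices, and we replace $W_i$ by it.

The pieces stay disjoint and non-adjacent, and $F$ does not decrease. We end with a row permutation $Y'$ of $Y$ such that $F(Y')\ge F(Y)$ and the $i$-th piece has a connected support meeting $T_i$.

Pad the support of $Y'$ with the smallest unused indices to a set $S$ of size $s$. The matrix $X$ has at most $s$ nonzero rows. We can therefore choose $\Pi$ with $\Pi Y=Y'$ that sends the rows that are nonzero in $X$ but zero in $Y$ into the padding. Then $\Pi X$ is supported in $S$, and (12) applies.

**Enumeration.** The sets $T_i$ depend only on $\sigma$, on $\Gamma$, and on the lists of nonzero rows of the $W_i$. Stacked together, these lists form a grid matrix with at most $s$ rows and at most $Kp$ nonzero entries, divided into consecutive groups. There are $(Kp/\gamma)^{O(Kp)}$ such objects.

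At most $(sD)^t$ connected sets of size $t\le s$ contain a given vertex, and they can be listed by adding one neighbor at a time. Each piece thus has at most $n(sD)^ss!$ placements, from which $T_i$ is computed. Given the $T_i$, there are at most $(qs)^s(sD)^s$ ways to choose connected supports of the prescribed sizes meeting them.

Let $\mathcal B$ consist of the padded unions arising from all these choices. It contains $S$, it does not depend on $X$, and it satisfies the stated bounds. ∎
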